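# Shared Scenarios for Strongly Convex Losses with Lipschitz Hessians: The Polytope Exponent Holds in Dimensions Two and Three and Fails in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compact models for contextual stochastic optimization, such as KKT Atlas, store $K$ scenarios and let the context determine their probabilities. We study how fast excess risk can decrease in $K$ when scenarios must lie in the uncertainty space. For strongly convex quadratic losses in $d\ge2$ variables with a common Hessian, polytope approximation gives the worst-case rate $K^{-4/(d-1)}$. We show that scenario-dependent Hessians destroy this rate. For every $d\ge66$, the worst-case excess risk is polynomially larger, even for quadratic losses with Hessians arbitrarily close to the identity. This holds for every chart partition and probability model. Our upper bounds allow unrestricted probabilities and apply to context-independent, strongly convex losses with bounded Lipschitz Hessians on a polyhedron. They give the optimal rate $K^{-4/(d-1)+o(1)}$ for $d=2,3$. For $d\ge66$, the worst-case number of scenarios needed for excess risk $\varepsilon^2$ lies between $\varepsilon^{-(1/2+c)(d-1)}$ and $\varepsilon^{-0.92(d-1)}$, up to constant factors, where $c>0$ is a small absolute constant.

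## 1. Introduction

Many organizations solve one stochastic program repeatedly as their information changes. An investor, for example, rebalances a portfolio whenever market indicators shift the likelihood of different regimes, each with its own mean and covariance of returns. Solution time grows with the number of scenarios. It is therefore attractive to store a short list of scenarios and update only their probabilities.

You et al. (2026) build KKT Atlas on this idea. They divide the contexts into charts and fit one shared support in each chart. Their Theorem 2 shows that $k+1$ scenarios approximate the optimality condition when the scenario gradient is nearly affine in $k$ features of the uncertain parameter. Two of its hypotheses matter here. The number $k$ cannot exceed the decision dimension $d$, and the vertices of a simplex enclosing all conditional feature means must decode to admissible scenarios.

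The second hypothesis can fail when conditional means approach the boundary of the uncertainty space. The required support size then depends on the target accuracy. If the gradient is exactly affine in at most $d$ features, classical polytope approximation gives excess risk $O(K^{-4/(d-1)})$ with $K$ scenarios. One might expect this rate to survive the removal of the first hypothesis, since the optimality condition at any decision consists of only $d$ equations. The simplest test is a quadratic loss whose Hessian depends on the scenario, as in the portfolio example. We show that the answer depends on the dimension.

**Contributions.**

(i) *We construct quadratic problems for which the polytope rate is unattainable.* For $d\ge66$, they require polynomially more scenarios than the worst quadratic problem with a common Hessian. Their gradients are exactly linear in the uncertain parameter, and their condition numbers can be arbitrarily close to one. The bound holds for scenarios generated anywhere in a convex uncertainty space, with any charts and any probability model.

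(ii) *We determine the exact exponent in dimensions two and three.* For context-independent, strongly convex losses with bounded Lipschitz Hessians on a polyhedron, $K$ freely reweighted scenarios attain excess risk $K^{-4/(d-1)+o(1)}$. No affine-gradient model is needed, and the bound does not depend on the dimension of the uncertain parameter.

(iii) *We limit the loss in every dimension.* Under the same conditions, $O(\varepsilon^{-0.92(d-1)})$ scenarios give excess risk $\varepsilon^2$. Covering the optimal decisions by a grid gives only $O(\varepsilon^{-d})$.

Section 2 discusses earlier work, and Section 3 defines the approximation problem. Section 4 builds the hard instances. Section 5 states the bounds, and Section 6 concludes. All proofs appear in the e-companion.

## 2. Related Literature

We first discuss contextual scenario models, then approximation limits, and finally the sources of our techniques.

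### 2.1. Contextual scenario models

Qi et al. (2026) learn context-dependent probabilities on a prescribed support. You et al. (2026) also learn the support and prove that exactly matching a $k$-dimensional set of feature means requires $k+1$ scenarios. In contrast, our lower bound concerns decision quality and grows with the accuracy. Islip et al. (2026) generate new scenarios for each context, and Homem-de-Mello et al. (2026) show that one such scenario suffices for a class of two-stage programs. Our bounds measure the cost of sharing scenarios across contexts.

### 2.2. Scenario reduction and polytope approximation

Rujeerapaiboon et al. (2022) establish worst-case limits for Wasserstein reduction of one distribution. Henrion and Römisch (2022) and Bertsimas and Mundru (2023) adapt the reduction criterion to the optimization problem. We instead require one support to serve all distributions after reweighting.

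The closest mathematical results are those of Dudley (1974) and Bronshtein and Ivanov (1975). They imply that a compact convex subset of the unit ball of $\mathbb R^k$, $k\ge2$, is within Hausdorff distance $O(K^{-2/(k-1)})$ of the convex hull of $K$ of its points. Our problem replaces the convex hull by the set of minimizers of weighted sums of losses.

### 2.3. Pareto sets and oscillatory constructions

This set of minimizers is a Pareto set. For quadratics, it consists of the matrix-weighted averages of Chamberlain and Leamer (1976). Hamada et al. (2020) study its topology, and Roy et al. (2023) optimize over it under smoothness assumptions like ours. These works do not bound the number of losses needed to approximate it.

Our example uses nested oscillating layers, or laminates, as in Müller and Šverák (2003). Each layer comes with a correction that leaves a positive rank-one increment in a symmetric matrix. We borrow this device from convex integration for the Monge–Ampère equation (Lewicka and Pakzad 2017). The upper bounds use the normal map of Robinson (1992), the parametrization of monotone relations by Minty (1962), and an iteration across scales in the style of Campanato (1963).

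## 3. Problem Setting and Preliminaries

Section 3.1 defines the error of a shared support, and Section 3.2 relates it to gradients. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

### 3.1. Shared scenario supports

A context $x$ determines a distribution $P_x$ on an uncertainty space $\Xi$. A decision $z\in\mathcal Z\subseteq\mathbb R^d$, where $d\ge2$, incurs the loss $\ell(z,\xi)$. The loss does not depend directly on $x$.

**Assumption 1 (Curvature and smoothness).** *The set $\mathcal Z$ is a nonempty polyhedron, possibly $\mathbb R^d$, and $\ell(z,\cdot)$ is bounded and measurable for each $z$. There are constants $0<\mu\le L$ such that, for all $\xi\in\Xi$ and $z,z'\in\mathbb R^d$,*
$$
\mu I\preceq\nabla^2\ell(z,\xi)\preceq LI,\qquad
\|\nabla^2\ell(z,\xi)-\nabla^2\ell(z',\xi)\|\le L|z-z'|,\qquad
|\nabla\ell(0,\xi)|\le L .
$$

Any regularizer is included in $\ell$. The regularized portfolio and grid objectives of You et al. (2026) satisfy Assumption 1.

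Let $R(z;P):=\mathbb E_P[\ell(z,\xi)]$, and let $z(P)$ minimize it over $\mathcal Z$. The best error of $K$ shared scenarios is
$$
\mathcal E_K:=\inf_{S\subseteq\Xi,\ |S|\le K}\ \sup_{P}\ \inf_{\widetilde P(S)=1}\ \bigl\{R(z(\widetilde P);P)-R(z(P);P)\bigr\},
$$
where $P$ and $\widetilde P$ range over distributions on $\Xi$. An atlas with $K_b$ scenarios in chart $b$ is a shared support of size at most $\sum_bK_b$, in which the other charts' scenarios receive probability zero.

### 3.2. Scenario gradients and certificates

Upper bounds require matching the gradient only at the optimal decision.

**Lemma 1 (Gradient matching).** *Under Assumption 1, if $|\nabla R(z(P);\widetilde P)-\nabla R(z(P);P)|\le\varepsilon$, then*
$$
R(z(\widetilde P);P)-R(z(P);P)\le\Bigl(\frac1\mu+\frac{L}{2\mu^2}\Bigr)\varepsilon^2 .
$$

*Proof.* See Section EC.1.1. ∎

Suppose the gradient is affine in $k\ge2$ bounded features, with bounded slope. Lemma 1, polytope approximation, and Carathéodory's theorem then give $\mathcal E_K=O(K^{-4/(k-1)})$. Consider in particular
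$$
\ell(z,\xi)=\tfrac12z^\top Az-b^\top z,\qquad \xi=(A,b).\tag{1}
$$
We can take $k=d$ when $A$ is fixed, but a varying $A$ may require $k=d(d+3)/2$.

Lower bounds come from triples $(z_j,v_j,A_j)$ satisfying
$$
\langle A_k(z_j-z_k),v_j\rangle\ge\varepsilon\qquad\text{for all }j\ne k.\tag{2}
$$
The scenario $(A_j,A_jz_j)$ has optimal decision $z_j$. By Eq. (2), $-v_j$ is a descent direction at $z_j$ for every other scenario, so no mixture of the others can replace it.

## 4. Construction of the Hard Instances

When all $A_k$ are equal, a bounded family satisfying Eq. (2) has $O(\varepsilon^{-(d-1)/2})$ members. To exceed this number, we let the Hessians and the directions $v_j$ oscillate together at many scales. Section 4.1 constructs the oscillations, and Section 4.2 converts them into scenarios.

### 4.1. Correlated oscillations

Let $e_k$, $k\in\mathbb Z$, run cyclically through the standard basis of $\mathbb R^{64}$. Set
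$$
\varrho:=\sqrt{9/8},\qquad \sigma:=\varrho^{-31/32},\qquad
\alpha_k:=\varrho^k,\qquad \beta_k:=\sigma^k,\qquad \gamma_k:=\alpha_k\beta_k=\varrho^{k/32}.
$$
For integers $N_0\ge2$, $N\ge2N_0$, and $m\ge1$, define
$$
T_m:=\Bigl\{\sum_{k=1}^m n_kN^{-k}:\ n_k\in\{0,\ldots,N-N_0-1\}^{64}\Bigr\}.
$$
We call $n_k$ the $k$th digit. Level $k$ uses a square wave and its primitive,
$$
\chi_k(t):=(-1)^{\lfloor N^k\langle e_k,t\rangle\rfloor},\qquad
\psi_k(t):=\int_0^{\langle e_k,t\rangle}(-1)^{\lfloor N^k\tau\rfloor}\,d\tau\in[0,N^{-k}].
$$
For $0\le l\le m$, put
$$
a_l:=\sum_{k=1}^l\alpha_k\chi_ke_k,\qquad
B_l:=\sum_{k=1}^l\beta_k\chi_ke_k,\qquad
G_l:=\sum_{k=-\infty}^l\gamma_ke_ke_k^\top .
$$
Finally, define
$$
B:=B_m,\qquad w:=\sum_{k=1}^m\alpha_k\psi_k,\qquad
s(t):=G_0t-\sum_{k=1}^m\{\alpha_kB_{k-1}(t)+\beta_ka_{k-1}(t)\}\psi_k(t).
$$
These three functions are bounded on $T_m$ by an absolute constant, and $|B|<20$. The vector $B$ will enter the Hessians, while $(s,w)$ will enter the directions $v_j$.

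**Lemma 2 (Growth of separation).** *If $N_0$ is a sufficiently large absolute constant, the following holds. Suppose $t,t'\in T_m$ first differ in digit $l$, and let $\Delta:=t-t'$. Then $|\Delta|\ge N_0N^{-l-1}$ and*
$$
\mathcal D(t,t'):=\bigl\langle\Delta,\ s(t)-s(t')+B(t')\{w(t)-w(t')\}\bigr\rangle\ \ge\ \tfrac14\gamma_l|\Delta|^2.\tag{3}
$$
*Moreover, $|s(t)-s(t')|+|w(t)-w(t')|\le C\alpha_l|\Delta|$ for an absolute constant $C$.*

*Proof.* See Section EC.1.2. ∎

### 4.2. From oscillations to scenarios

By Eq. (3), separation $\varepsilon$ requires a spacing of only about $(\varepsilon/\gamma_m)^{1/2}$ in each coordinate of $t$. The price is a 65th coordinate that carries the oscillation $w$. Relative to the polytope count $\varepsilon^{-65/2}$, the net factor is
$$
\frac{\gamma_m^{65/2}}{\alpha_m}\Bigl(1-\frac{N_0}N\Bigr)^{64m}=g^m,\qquad
g:=\varrho^{1/64}\Bigl(1-\frac{N_0}N\Bigr)^{64}.
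$$
We fix $N$ so large that $g>1$. Since the gain can be repeated in disjoint blocks of 65 coordinates, we define
$$
c_0:=\frac{\log g}{2\log N}>0,\qquad
\nu_d:=\frac{d-1}2+c_0\Bigl\lfloor\frac{d-1}{65}\Bigr\rfloor .
$$

**Lemma 3 (Large certified families).** *For every $d\ge2$ and $\zeta\in(0,1/2]$, there is $c>0$ with the following property. For each $\varepsilon\in(0,c]$, some family of at least $c\,\varepsilon^{-\nu_d}$ triples satisfies Eq. (2), with $|z_j|\le1/2$, $|v_j|\le2$, $A_j$ symmetric, and $\|A_j-I\|\le\zeta$.*

*Proof.* See Section EC.1.3. ∎

## 5. Theoretical Guarantees

Section 5.1 gives the lower bound, and Section 5.2 gives the upper bounds. Section 5.3 combines them.

### 5.1. Failure of the polytope rate

**Theorem 1 (Lower bound for quadratic losses).** *Fix $d\ge2$ and $\zeta\in(0,1/2]$. There is $c>0$ such that, for every $K\ge1$, some contextual problem has the following properties.*

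*(i) The loss is given by Eq. (1) and $\mathcal Z=\mathbb R^d$. The space $\Xi$ is a polytope on which $\|A-I\|\le\zeta$ and $|b|\le1$.*

*(ii) For every $S\subseteq\Xi$ with $|S|\le K$ and every map $x\mapsto\widetilde P_x$ into the distributions on $S$,*
$$
\mathbb E\bigl[R(z(\widetilde P_x);P_x)-R(z(P_x);P_x)\bigr]\ \ge\ c\,K^{-2/\nu_d}.
$$

*Proof.* See Section EC.1.4. ∎

For $d\ge66$, we have $\nu_d>(d-1)/2$. The exponent does not depend on $\zeta$, so any fixed amount of variation in the Hessian changes the worst-case rate. Thus a vanishing affine residual does not guarantee the polytope rate once the number of features may exceed $d$.

The instance depends on $K$. Its conditional distributions are point masses at vertices of $\Xi$, so it lies outside the enclosing-simplex hypothesis of You et al. (2026). The constant $c_0$ is very small, and we have not optimized it.

### 5.2. Sufficient support sizes

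The constants in the next two theorems depend only on $d$, $\mu$, $L$, $\mathcal Z$, and the stated exponent.

**Theorem 2 (Low dimensions).** *Under Assumption 1, $\mathcal E_K=O(K^{-2/\nu})$ for every $\nu>\max\{(d-1)/2,\ d-2\}$.*

*Proof.* See Sections EC.1.5 and EC.1.6. ∎

**Theorem 3 (All dimensions).** *Under Assumption 1, $\mathcal E_K=O(K^{-2/\nu})$ with $\nu=\frac{23}{25}(d-1)$.*

*Proof.* See Sections EC.1.5 and EC.1.7. ∎

Both proofs study the boundary of the set of optimal decisions, which need not be convex. For Theorem 2, we show that the average oscillation of its slopes is almost as small as for a convex body. For Theorem 3, we show that few small pieces of the boundary can bend in many directions at once.

### 5.3. The support exponent

Fix $0<\mu<L$ and $\mathcal Z=\mathbb R^d$. Let $\nu^\star(d)$ be the infimum of all $\nu>0$ such that $\mathcal E_K=O(K^{-2/\nu})$ uniformly over problems satisfying Assumption 1. Rescaling the instances of Theorem 1 places them in this class, which gives the following summary.

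**Corollary 1 (Dependence on dimension).** *We have $\nu^\star(2)=1/2$ and $\nu^\star(3)=1$. For $d\ge66$,*
$$
\Bigl(\frac12+\frac{c_0}{130}\Bigr)(d-1)\ \le\ \nu^\star(d)\ \le\ \frac{23}{25}(d-1).
$$

## 6. Conclusion

Under Assumption 1, shared scenario supports have the same worst-case exponent as polytopes in dimensions two and three. From dimension 66 onward, they have a strictly larger exponent, even for nearly isotropic quadratic losses. For a given total number of scenarios, no chart partition or probability model removes this gap.

We have not determined $\nu^\star(d)$ for $d\ge4$, or the first dimension in which it exceeds $(d-1)/2$. Our upper bounds are existence results with unrestricted probabilities. Attaining them from data, or with the affine-softmax probabilities of KKT Atlas, remains open.

# E-Companion

## EC.1. Proofs and Auxiliary Results

### EC.1.1. Proof of Lemma 1

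Let $h:=z(\widetilde P)-z(P)$ and $p:=\nabla R(z(P);P)$. Optimality gives $\langle p,h\rangle\ge0$ and $\langle\nabla R(z(\widetilde P);\widetilde P),h\rangle\le0$. By strong convexity,
$$
\mu|h|^2\le-\langle\nabla R(z(P);\widetilde P),h\rangle\le\varepsilon|h|-\langle p,h\rangle .
$$
Hence $|h|\le\varepsilon/\mu$ and $\langle p,h\rangle\le\varepsilon^2/\mu$. The excess risk is at most $\langle p,h\rangle+L|h|^2/2$. ∎

### EC.1.2. Proof of Lemma 2

In each coordinate, the digits after position $l$ contribute between $0$ and $(N-N_0-1)N^{-l}/(N-1)$. This gives $|\Delta|\ge N_0N^{-l-1}$.

Write $\Delta_k:=\langle e_k,\Delta\rangle$. The two points lie in the same half-open grid cube of side $N^{-(l-1)}$. For $k<l$, they therefore share the value $\chi_k$, and $\psi_k(t)-\psi_k(t')=\chi_k\Delta_k$. At level $l$, we have $\psi_l(t)-\psi_l(t')=\theta\Delta_l$ for some $\theta\in[-1,1]$.

*Step 1. Levels up to $l$.* For $k<l$, let $X_k:=\langle B_k,\Delta\rangle$ and $Y_k:=\langle a_k,\Delta\rangle$. Then
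$$
(\alpha_kX_{k-1}+\beta_kY_{k-1})\chi_k\Delta_k=X_kY_k-X_{k-1}Y_{k-1}-\gamma_k\Delta_k^2 .
$$
Put $X:=\langle B(t'),\Delta\rangle$. After telescoping, the term $G_0t$ and the levels $k\le l$ contribute to $\mathcal D(t,t')$ the amount
$$
\begin{aligned}
&\Delta^\top G_{l-1}\Delta+(X-X_{l-1})(Y_{l-1}+\theta\alpha_l\Delta_l)-\theta\beta_l\Delta_lY_{l-1}\\
&\qquad=\Delta^\top G_{l-1}\Delta+\langle U,\Delta\rangle\langle V,\Delta\rangle+\theta^2\gamma_l\Delta_l^2,
\end{aligned}\tag{EC.1}
$$
where $U:=B(t')-B_{l-1}-\theta\beta_le_l$ and $V:=a_{l-1}+\theta\alpha_le_l$.

*Step 2. Positivity.* The matrix $G_{l-1}$ is diagonal, with entries at least
$$
\sum_{j\ge1}\gamma_{l-64j}=\gamma_l\sum_{j\ge1}(8/9)^j=8\gamma_l .
$$
Let $q:=\sigma^{64}=(8/9)^{31}<0.026$. Note that $\varrho^{-1}<\sigma$ and $(1-\sigma^2)^{-1}<9.3$. Summing geometric series in each coordinate gives
$$
|\langle V,e_{l-j}\rangle|\le\frac{\alpha_l\varrho^{-j}}{1-q}\quad(0\le j\le63),
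$$
$$
|\langle U,e_l\rangle|\le\frac{2\beta_l}{1-q},\qquad
|\langle U,e_{l+j}\rangle|\le\frac{\beta_l\sigma^j}{1-q}\quad(1\le j\le63).
$$
Since $e_{l+j}=e_{l-(64-j)}$ and $\sigma^j\varrho^{-(64-j)}\le q$, it follows that
$$
|V|\le\frac{3\alpha_l}{1-q},\qquad
|U|\le\frac{\sqrt{12.3}\,\beta_l}{1-q},\qquad
|\langle U,V\rangle|\le\frac{(2+63q)\gamma_l}{(1-q)^2}.
$$
The least eigenvalue of $(UV^\top+VU^\top)/2$ is $(\langle U,V\rangle-|U||V|)/2$. It is therefore at least
$$
-\frac{3\sqrt{12.3}+2+63(0.026)}{2(0.974)^2}\,\gamma_l>-7.5\,\gamma_l .
$$
Thus the expression in Eq. (EC.1) is at least $\gamma_l|\Delta|^2/2$.

*Step 3. Finer levels.* A level $k>l$ contributes $\langle\Delta,r_k(t)-r_k(t')\rangle$, where
$$
r_k(x):=\bigl[\alpha_k\{B(t')-B_{k-1}(x)\}-\beta_ka_{k-1}(x)\bigr]\psi_k(x).
$$
For $x\in\{t,t'\}$, the first $l-1$ terms of $B(t')$ and $B_{k-1}(x)$ cancel. Hence $|r_k(x)|\le C\beta_l\alpha_kN^{-k}$. The total contribution has absolute value at most
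$$
C\gamma_lN^{-l-1}|\Delta|\le(C/N_0)\gamma_l|\Delta|^2,
$$
with $C$ absolute. Taking $N_0\ge4C$ proves Eq. (3).

Finally, a level $k\le l$ changes $(s,w)$ by at most $C\alpha_k|\Delta|$, because its coefficients agree at $t$ and $t'$. A level $k>l$ changes it by at most $C\alpha_kN^{-k}$. Summing proves the last claim. ∎

### EC.1.3. Proof of Lemma 3

Constants may depend on $d$ and $\zeta$, but not on $m$. Let $\varepsilon_m:=\gamma_mN^{-2m}$ and $\lambda:=c_1\beta_m/\alpha_m$, where $c_1\in(0,1]$ is chosen below.

We first construct bounded tuples $(x_j,u_j,q_j,h_j,M_j)$. Here $x_j,u_j,q_j$ are vectors of equal dimension, $h_j$ is a scalar, and $M_j$ is symmetric with $\|M_j-I\|\le\zeta/2$. Define
$$
\pi_{jk}:=\langle M_k(x_j-x_k),u_j-u_k\rangle+h_j-h_k-\langle q_k,x_j-x_k\rangle .
$$
We require, for all $j\ne k$,
$$
\pi_{jk}\ge c\,\varepsilon_m,\qquad
\pi_{jk}\ge c\bigl(\lambda|u_j-u_k|^2+\lambda^{-1}|h_j-h_k|^2\bigr).\tag{EC.2}
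$$

*Step 1. A block of dimension 65.* Let $\zeta':=\zeta/40$. For $t\in T_m$ and $\tau\in[0,1]\cap\alpha_mN^{-m}\mathbb Z$, set
$$
x=(t,\lambda\tau),\quad u=(s(t),w(t)/\zeta'),\quad q=(0,2\tau),\quad h=\lambda\tau^2,\quad
M=\begin{pmatrix}I&\zeta'B(t)\\ \zeta'B(t)^\top&1\end{pmatrix}.
$$
Take $j=(t,\tau)$ and $k=(t',\tau')$, and write $\mathcal D=\mathcal D(t,t')$. Direct expansion gives
$$
\begin{aligned}
\pi_{jk}&\ge\mathcal D+\lambda(\tau-\tau')^2-2\lambda|\tau-\tau'||u_j-u_k|\\
&\ge\mathcal D+\tfrac12\lambda(\tau-\tau')^2-2\lambda|u_j-u_k|^2 .
\end{aligned}
$$
For $l\le m$, we have $\lambda\alpha_l^2\le c_1\gamma_l$. By Lemma 2, a small $c_1$ therefore ensures $\lambda|u_j-u_k|^2\le\mathcal D/4$. Consequently,
$$
\pi_{jk}\ge\tfrac12\mathcal D+\tfrac12\lambda(\tau-\tau')^2 .
$$
If $t\ne t'$, then $\mathcal D\ge\gamma_lN^{-2l-2}/4\ge c\varepsilon_m$. If $\tau\ne\tau'$, then $\lambda(\tau-\tau')^2\ge c_1\varepsilon_m$. Together with $|h_j-h_k|\le2\lambda|\tau-\tau'|$, these bounds prove Eq. (EC.2). The number of tuples is at least
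$$
(N-N_0)^{64m}N^m/\alpha_m=\varepsilon_m^{-65/2}g^m\ge\varepsilon_m^{-65/2-c_0}.
$$

*Step 2. Products.* A block of dimension one is given by $x=u\in[0,1]\cap\sqrt{\varepsilon_m}\,\mathbb Z$, $q=h=0$, and $M=1$. It satisfies Eq. (EC.2) and has at least $\varepsilon_m^{-1/2}$ tuples.

Take the Cartesian product of $\lfloor(d-1)/65\rfloor$ large blocks and enough small blocks to reach dimension $d-1$. Concatenate the vectors, add the scalars $h$, and make $M$ block diagonal. The quantities $\pi_{jk}$ add, so Eq. (EC.2) persists. The product has at least $\varepsilon_m^{-\nu_d}$ tuples.

*Step 3. The last coordinate.* For a small constant $\kappa>0$, let $p_j:=-\kappa(M_ju_j+q_j)$ and
$$
z_j:=(x_j,\kappa h_j),\qquad v_j:=(\kappa u_j,1),\qquad
A_j:=\begin{pmatrix}M_j&p_j\\ p_j^\top&1-\kappa\langle p_j,u_j\rangle\end{pmatrix}.
$$
Then
$$
\langle A_k(z_j-z_k),v_j\rangle=\kappa\pi_{jk}+\kappa^2(h_j-h_k)\langle p_k,u_j-u_k\rangle .
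$$
Eq. (EC.2) implies $|h_j-h_k||u_j-u_k|\le C\pi_{jk}$. For small $\kappa$, the right side is therefore at least $\kappa\pi_{jk}/2$, while $|v_j|\le2$ and $\|A_j-I\|\le\zeta$. Scaling all $z_j$ by a constant gives $|z_j|\le1/2$. This proves the lemma along a geometric sequence of values of $\varepsilon$, and hence for all small $\varepsilon$. ∎

### EC.1.4. Proof of Theorem 1

Apply Lemma 3 with $\varepsilon=c'K^{-1/\nu_d}$, where $c'$ is small enough to give at least $2K$ triples. Let $\xi_j:=(A_j,A_jz_j)$ and $\Xi:=\operatorname{conv}\{\xi_j\}$. The context is a uniformly distributed index $j$, and $P_j$ is the point mass at $\xi_j$. Property (i) holds, and $z(P_j)=z_j$.

The linear functional $F_j(A,b):=\langle Az_j-b,v_j\rangle$ vanishes at $\xi_j$ and is at least $\varepsilon$ at every other $\xi_k$. Write a scenario $\xi\in S$ as a convex combination of the $\xi_k$. If $F_j(\xi)<\varepsilon/2$, the weight of $\xi_j$ exceeds $1/2$. This happens for at most one $j$ per scenario.

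Hence at least half of the contexts $j$ satisfy $F_j\ge\varepsilon/2$ on all of $S$. For such a context, let $(\bar A,\bar b)$ be the mean of $\widetilde P_j$ and $\hat z:=\bar A^{-1}\bar b$ the induced decision. Then
$$
\varepsilon/2\le F_j(\bar A,\bar b)=\langle\bar A(z_j-\hat z),v_j\rangle\le3|z_j-\hat z| .
$$
The excess risk at $j$ is at least $|z_j-\hat z|^2/4\ge\varepsilon^2/144$. Averaging over contexts proves (ii). ∎

### EC.1.5. Reduction to a boundary covering problem

Let $n:=d-1$. From here on, $C$ and $O(\cdot)$ depend only on $d$, $\mu$, $L$, and $\mathcal Z$. We fix a small $\eta>0$ and then take $\varepsilon$ sufficiently small. The symbol $\lesssim$ also allows dependence on $\eta$ and the target exponent.

*Step 1. Removing constraints.* Consider a face of $\mathcal Z$ with affine hull $z^\circ+W$. Let $\Pi$ be the orthogonal projection onto $W$, and define
$$
\Phi_\xi(z):=\nabla\ell(z^\circ+\Pi z,\xi)+L(I-\Pi)z,\qquad \Phi_P:=\mathbb E_P[\Phi_\xi].
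$$
The Jacobians are bounded and Lipschitz. For $a\in W$, $b\in W^\perp$, and $A=\nabla^2\ell$,
$$
\langle Aa+Lb,a+b\rangle\ge\tfrac12\langle Aa,a\rangle-\tfrac12\langle Ab,b\rangle+L|b|^2\ge\tfrac\mu2|a+b|^2 .
$$
Thus all mixtures $\Phi_P$ are strongly monotone, and their zeros lie in a fixed ball.

If $z(P)$ is in the relative interior of this face, then $\nabla R(z(P);P)\in W^\perp$. The point $z:=z(P)-z^\circ-\nabla R(z(P);P)/L$ is then a zero of $\Phi_P$, and
$$
\Phi_{\widetilde P}(z)=\nabla R(z(P);\widetilde P)-\nabla R(z(P);P).
$$
Suppose a finite set $S\subseteq\Xi$ satisfies
$$
\min_{\xi\in S}\langle\Phi_\xi(z),v\rangle\le C\varepsilon
\quad\text{for every zero $z$ of a mixture and every unit vector $v$.}\tag{EC.3}
$$
By separation, $\operatorname{conv}\{\Phi_\xi(z):\xi\in S\}$ is within $C\varepsilon$ of the origin. Taking the union of such sets over the finitely many faces and applying Lemma 1 gives excess risk $O(\varepsilon^2)$.

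We may assume that $\Xi$ is finite. Indeed, the zeros have a finite $\varepsilon$-net consisting of zeros, and each net point is a zero of a mixture of at most $d+1$ scenarios by Carathéodory's theorem.

*Step 2. Localization.* Split the triples $(z,v,\Phi)$ with $\Phi(z)=0$ into $\lesssim1$ classes, using nets for the point, the direction, and the Jacobian. After a translation and rotation, a class has the following form. The point $z=(t,y)$ has $t\in T:=[-\eta,\eta]^n$. The direction is a positive multiple of
$$
v_s:=(s,1),\qquad s\in\Sigma:=\{s\in\mathbb R^n:|s|\le\eta\}.
$$
The mixture belongs to the compact convex set
$$
\mathcal C:=\{\Phi_P:\ |\Phi_P(0)|\le C\eta,\ \|D\Phi_P(0)-J_0\|\le\eta\},
$$
where $J_0$ is a fixed Jacobian of a mixture. For small $\eta$, we have $\partial_y\langle\Phi,v_s\rangle\ge\mu/4$ everywhere.

Enlarge $\mathcal C$ to the convex set
$$
\mathcal C^+:=\{\Phi+p:\ \Phi\in\mathcal C,\ p\in\mathbb R^d,\ \langle p,v_s\rangle\ge0\text{ for all }s\in\Sigma\}.
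$$
For $\Psi\in\mathcal C^+$, let $g_\Psi(t,s)$ be the unique $y$ with $\langle\Psi(t,y),v_s\rangle=0$. It is $C$-Lipschitz in $t$.

*Step 3. The boundary graph.* For $t\in\mathbb R^n$, let $y(t)$ be the unique solution of
$$
\max_{s\in\Sigma}\min_{\Phi\in\mathcal C}\langle\Phi(t,y),v_s\rangle=0,
$$
and put $z(t):=(t,y(t))$. The function $y$ is $C$-Lipschitz and $y(0)=O(\eta)$. Every zero $(t,y)$ of a member of $\mathcal C$ has $y\le y(t)$.

The minimax theorem gives a saddle point $(s(t),\Phi_t)$ at $z(t)$. Then $\Psi_t:=\Phi_t-\Phi_t(z(t))$ belongs to $\mathcal C^+$, and
$$
\Psi_t(z(t))=0,\qquad \langle\Psi(z(t)),v_{s(t)}\rangle\ge0\quad\text{for all }\Psi\in\mathcal C^+.\tag{EC.4}
$$

*Step 4. Slopes.* Define
$$
\theta(J,s):=-\frac{(J^\top v_s)_{1,\ldots,n}}{(J^\top v_s)_d},\qquad M:=-D_s\theta(J_0,0).
$$
Since $|\det M|=|\det J_0|/(J_0)_{dd}^{\,d}$, both $M$ and $M^{-1}$ are bounded by $C$. Every Jacobian $J=D\Psi(z(t))$ with $|t|=O(\eta)$ equals $J_0+O(\eta)$. For such $J$ and $s,s'\in\Sigma$,
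$$
\theta(J,s')-\theta(J,s)=-M(s'-s)+O(\eta|s'-s|).\tag{EC.5}
$$
Suppose $|\Psi(z(t_0))|=O(r)$ and $|t-t_0|=O(r)$, and let $J=D\Psi(z(t_0))$. Taylor expansion gives
$$
g_\Psi(t,s)=y(t_0)-\frac{\langle\Psi(z(t_0)),v_s\rangle}{(J^\top v_s)_d}+\langle\theta(J,s),t-t_0\rangle+O(r^2).
$$
The two middle terms are $O(r)$-Lipschitz in $s$. Therefore,
$$
g_\Psi(t,s)=g_\Psi(t_0,s')+\langle\theta(J,s'),t-t_0\rangle+O(r|s-s'|+r^2).\tag{EC.6}
$$

*Step 5. Local covers.* A *local cover* is a set of pairs $(t_0,\Psi)$, with $\Psi\in\mathcal C^+$, such that every $(t,s)\in T\times\Sigma$ has a pair satisfying
$$
|t-t_0|\le C\sqrt\varepsilon,\qquad g_\Psi(t,s)\ge y(t)-C\varepsilon .
$$
Write $\Psi=\Phi+p$. By Carathéodory's theorem, a mixture $\widetilde\Phi$ of at most $d^2+d+1$ scenarios matches the value and Jacobian of $\Phi$ at $z(t_0)$. For $y\le y(t)$,
$$
\langle\widetilde\Phi(t,y),v_s\rangle\le\langle\widetilde\Phi(z(t)),v_s\rangle\le\langle\Psi(z(t)),v_s\rangle+O(\varepsilon)\le C\varepsilon .
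$$
One of these scenarios thus satisfies Eq. (EC.3) at the given point and direction. To prove $\mathcal E_K=O(K^{-2/\nu})$, it remains to find a local cover of size $\lesssim\varepsilon^{-\nu}$.

### EC.1.6. Proof of Theorem 2

Fix $\vartheta\in(0,1)$ and an integer $R$ with $R^\vartheta\ge2n+1$. Define
$$
m(t):=\theta(D\Psi_t(z(t)),s(t)),\qquad u(t):=Ms(t),\qquad F:=m+2u .
$$

*Step 1. An approximate monotonicity relation.* Let $t,t'\in2T$, $\Delta:=t'-t$, and $\mathrm{err}:=C(\eta|u(t')-u(t)|+|\Delta|)|\Delta|$. Eq. (EC.4) gives $y(t')\ge g_{\Psi_t}(t',s(t'))$. By Eqs. (EC.5) and (EC.6),
$$
y(t')-y(t)\ge\langle m(t)-u(t')+u(t),\Delta\rangle-\mathrm{err}.\tag{EC.7}
$$
Combining this inequality with the one obtained by exchanging $t$ and $t'$ yields
$$
\langle F(t),\Delta\rangle-\mathrm{err}\ \le\ y(t')-y(t)+\langle u(t)+u(t'),\Delta\rangle\ \le\ \langle F(t'),\Delta\rangle+\mathrm{err}.\tag{EC.8}
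$$

*Step 2. Comparing two scales.* Let $\omega_f(t,r)$ be the diameter of the image under $f$ of the closed ball of radius $r$ about $t$. Fix $t\in T$ and $r\le\eta$, and abbreviate $\omega_f=\omega_f(t,r)$. Let $|x-t|\le r/R$, and let $e_1,\ldots,e_n$ be the standard basis.

Apply the outer inequality in Eq. (EC.8) to $x$ and $t\pm re_i$. This gives
$$
F_i(t-re_i)-E\le F_i(x)\le F_i(t+re_i)+E,\qquad E:=\omega_F/R+C(\eta\omega_u+r).
$$
Hence
$$
\omega_F(t,r/R)\le\sum_{i=1}^n\{F_i(t+re_i)-F_i(t-re_i)\}+\frac{2n}R\omega_F+C(\eta\omega_u+r).\tag{EC.9}
$$
Next, sum the middle expression in Eq. (EC.8) around the triangle $x,\ t,\ t+re_i$. The values of $y$ cancel, and the sum equals
$$
-r\{u_i(x)-u_i(t)\}+\langle u(t+re_i)-u(t),x-t\rangle .
$$
The three edge vectors add to zero, so Eq. (EC.8) bounds this sum in absolute value by $Cr(\omega_F+\eta\omega_u+r)$. Therefore,
$$
\omega_u(t,r/R)\le\frac{2n}R\omega_u+C(\omega_F+\eta\omega_u+r).\tag{EC.10}
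$$

*Step 3. Averaging.* Let $\Gamma:=T\cap\varepsilon\mathbb Z^n$, and consider the scales $r=\varepsilon R^k\le\eta$, $k\ge0$. Put
$$
I_f(r):=\frac{\varepsilon^n}r\sum_{t\in\Gamma}\omega_f(t,r).
$$
The differences in Eq. (EC.9) telescope along grid lines, leaving at most $4r/\varepsilon$ bounded terms on each line. Thus, for a constant $C_1$ independent of $R$ and $\eta$,
$$
\begin{aligned}
I_F(r/R)&\le2nI_F(r)+C_1R\{1+\eta I_u(r)\},\\
I_u(r/R)&\le2nI_u(r)+C_1R\{1+I_F(r)+\eta I_u(r)\}.
\end{aligned}
$$
Let $C_R:=C_1R+C_1^2R^2$, and take $\eta\le1/C_R$. Then $I:=I_u+C_1RI_F$ satisfies
$$
I(r/R)\le(2n+1)I(r)+C_R .
$$
Iterating from the largest scale gives $I(r)\lesssim r^{-\vartheta}$. With $\omega:=\omega_u+\omega_F+r$, we obtain
$$
\varepsilon^n\sum_{t\in\Gamma}\omega(t,r)\lesssim r^{1-\vartheta}.\tag{EC.11}
$$

*Step 4. Covering a flat ball.* Call $(t,r)$ *flat* if $r\,\omega(t,r)\le\varepsilon$, which forces $r\le\sqrt\varepsilon$. Suppose $(t,r)$ is flat, $|x-t|\le r/(2\sqrt n)$, and $s\in\Sigma$. Put $q:=Ms-u(x)$. For $t'=t\pm re_i$, Eqs. (EC.5)–(EC.7) give
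$$
\begin{aligned}
g_{\Psi_{t'}}(x,s)&=y(t')+\langle m(x)-q,\ x-t'\rangle+O(\eta r|q|+\varepsilon)\\
&\ge y(x)+\langle q,t'-x\rangle-C(\eta r|q|+\varepsilon).
\end{aligned}
$$
For one of these $2n$ points, $\langle q,t'-x\rangle\ge r|q|/(2\sqrt n)$. For small $\eta$, that point satisfies $g_{\Psi_{t'}}(x,s)\ge y(x)-C\varepsilon$. Thus the $2n$ pairs $(t',\Psi_{t'})$ cover all such $(x,s)$.

*Step 5. Counting.* Since $\omega=O(\eta)$, every $(t,\varepsilon)$ with $t\in\Gamma$ is flat. Let $r(t)$ be the largest flat scale at $t$. For each scale $r$, choose a maximal $r/(2\sqrt n)$-separated subset of $\{t\in\Gamma:r(t)=r\}$, and let $n_r$ be its size. Step 4 at the chosen points covers $\Gamma\times\Sigma$. By Lipschitz continuity in $t$, it gives a local cover.

A chosen point $t$ has $\omega(t,Rr)>\varepsilon/(Rr)$. Every grid point $t'$ with $|t'-t|<r/(4\sqrt n)$ therefore has $\omega(t',R^2r)>\varepsilon/(Rr)$. These sets of grid points are disjoint, and each has $\gtrsim(r/\varepsilon)^n$ elements. Eq. (EC.11) yields
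$$
n_r\lesssim r^{2-n}\varepsilon^{-1-\vartheta},\qquad \varepsilon\le r\le\sqrt\varepsilon .
$$
Summing over scales gives a local cover of size $\lesssim\varepsilon^{-\max\{n/2,\,n-1\}-\vartheta}\log(1/\varepsilon)$. Since $\vartheta$ is arbitrary, the theorem follows. ∎

### EC.1.7. Proof of Theorem 3

Set $\delta:=\varepsilon^{1/8}$ and $r:=\varepsilon^{7/8}$. Cover $T$ by grid cubes $Q$ of side $r$, with centers $t_Q$, and put $z_Q:=z(t_Q)$. A *cell* is a closed grid cube of side $\delta$ in $\mathbb R^n$.

Choose $C_2$ so that $|\Psi_t(z_Q)|\le C_2r/2$ whenever $t\in Q$. Define the compact convex set and the slopes
$$
\mathcal C_Q:=\{\Psi\in\mathcal C^+:|\Psi(z_Q)|\le C_2r\},\qquad
\theta^Q_\Psi(s):=\theta(D\Psi(z_Q),s).
$$
Suppose $\Psi,\widetilde\Psi\in\mathcal C_Q$ have slopes at $s'$ in the same cell, and $g_\Psi(t_Q,s')\ge g_{\widetilde\Psi}(t_Q,s')$. By Eq. (EC.6), there is a constant $C_3$ such that
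$$
g_\Psi(t,s)\ge g_{\widetilde\Psi}(t,s)-C_3\varepsilon\qquad\text{for }t\in Q,\ |s-s'|\le\sqrt n\,\delta.\tag{EC.12}
$$

*Step 1. Constructing the cover.* Let $\varphi_Q:=\max_{\Psi\in\mathcal C_Q}g_\Psi$, a continuous function on $Q\times\Sigma$. By Eq. (EC.4), $\varphi_Q(t,s)\ge y(t)$, with equality at $s=s(t)$. Call $(t,s)\in Q\times\Sigma$ *active* if
$$
\varphi_Q(t,s)\le y(t)+(C_3+1)\varepsilon .
$$
Let $S_Q$ be the convex hull of all $s$ that occur in active pairs.

A *box* is a pair $(Q,c)$ in which the cell $c$ meets $S_Q$. For each box, fix $s_c\in c\cap S_Q$ and put
$$
\Theta_{Q,c}:=\{\theta^Q_\Psi(s_c):\Psi\in\mathcal C_Q\}.
$$
This set is compact and convex, being a linear-fractional image of $\mathcal C_Q$. For each cell meeting $\Theta_{Q,c}$, consider the $\Psi\in\mathcal C_Q$ whose slope at $s_c$ lies in that cell, and select one that maximizes $g_\Psi(t_Q,s_c)$.

The selected pairs $(t_Q,\Psi)$ form a local cover. At an active pair, Eq. (EC.12) gives a selected $\Psi$ with $g_\Psi\ge\varphi_Q-C_3\varepsilon\ge y(t)-C_3\varepsilon$.

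If $(t,s)$ is not active, the segment from $s(t)$ to $s$ contains a point $s'$ with $\varphi_Q(t,s')=y(t)+(C_3+1)\varepsilon$. Some selected $\Psi$ then has $g_\Psi(t,s')>y(t)$. The affine function $\tilde s\mapsto\langle\Psi(z(t)),v_{\tilde s}\rangle$ is nonnegative at $s(t)$ and negative at $s'$. It is therefore negative at $s$, so $g_\Psi(t,s)>y(t)$.

*Step 2. Comparing distant cubes.* Suppose $D:=|t_Q-t_{Q'}|\ge r/\delta$, and let $e:=(t_Q-t_{Q'})/D$. We claim that
$$
\langle\theta^Q_\Psi(s')-\theta^{Q'}_{\Psi'}(s),e\rangle\ge-C_4(\delta+D)\tag{EC.13}
$$
for all $\Psi\in\mathcal C_Q$, $s\in S_Q$, $\Psi'\in\mathcal C_{Q'}$, and $s'\in S_{Q'}$.

Let $(t,s)$ be active in $Q$. Since $|\Psi'(z_Q)|=O(D)$, the field $(1-\lambda)\Psi_t+\lambda\Psi'$ lies in $\mathcal C_Q$ when $\lambda$ is a small constant times $r/D$. Activity gives $\lambda\langle\Psi'(z(t)),v_s\rangle\ge-C\varepsilon$. Replacing $z(t)$ by $z_Q$ changes the inner product by $O(r)=O(\delta D)$, so
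$$
\langle\Psi'(z_Q),v_s\rangle\ge-C\delta D .
$$
By linearity, this holds for all $s\in S_Q$. Expanding $\Psi'$ about $z_{Q'}$ gives
$$
y(t_Q)-y(t_{Q'})\ge D\langle\theta^{Q'}_{\Psi'}(s),e\rangle-C(\delta D+D^2).
$$
Adding the corresponding inequality with the cubes exchanged proves Eq. (EC.13).

*Step 3. Few sets are thick.* By the theorem of John (1948), a compact convex set in $\mathbb R^n$ contains a possibly degenerate ellipsoid whose $n$-fold dilation about its center contains the set. Fix a large constant $W$. The *thickness* of the set is the number $k$ of semiaxes of this ellipsoid that are at least $W\delta$. A bounded set of thickness $k$ contains a $k$-dimensional ball of radius $W\delta$ and meets $\lesssim\delta^{-k}$ cells.

We claim that the number of cubes whose $S_Q$ has thickness $k$, and the number of boxes whose $\Theta_{Q,c}$ has thickness $k$, are both
$$
\lesssim\varepsilon^{-(n-5k/8)}.\tag{EC.14}
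$$

Give each such object a mark $(s,\Psi)$. For a cube, $s$ is the center of the ball in $S_Q$ and $\Psi\in\mathcal C_Q$ is arbitrary. For a box, $s=s_c$ and $\Psi$ is chosen so that $\theta^Q_\Psi(s_c)$ is the center of the ball in $\Theta_{Q,c}$. Write $\theta:=\theta^Q_\Psi(s)$. Let $V$ be the direction space of the ball, and set $Y:=MV$ for a cube and $Y:=V$ for a box.

Label the object by three items:

- a cell containing $s$;
- a cell containing $\theta+(C_4+1)t_Q$;
- a $k$-dimensional subspace $Y_0$ from a fixed finite net, with $\|\Pi_Y-\Pi_{Y_0}\|\le1/10$, where $\Pi$ denotes orthogonal projection.

There are $\lesssim\delta^{-2n}$ labels. Consider two objects of the same kind with the same label and with $D\ge r/\delta$. Their marks satisfy $s-s'=O(\delta)$ and
$$
\theta-\theta'=-(C_4+1)De+O(\delta).
$$
Eq. (EC.13) at the marks forces $D=O(\delta)$, and hence $\theta-\theta'=O(\delta)$.

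For boxes, now vary $\Psi$ in Eq. (EC.13). This gives $\langle h,e\rangle\ge-C\delta$ for every $h\in V$ with $|h|=W\delta$. For cubes, vary $s$ instead. By Eq. (EC.5), $\langle Mh,e\rangle\ge-C\delta-C\eta W\delta$ for the same vectors $h$. In both cases,
$$
|\Pi_Ye|\le C(W^{-1}+\eta)\le1/10
$$
for large $W$ and small $\eta$, since $C$ depends on neither. Thus $|\Pi_{Y_0}e|\le1/5$.

The centers $t_Q$ with a given label lie in a ball of radius $O(\delta)$. A maximal $(r/\delta)$-separated subset of them projects injectively to an $r/(2\delta)$-separated subset of $Y_0^\perp$. It therefore has $\lesssim(\delta^2/r)^{n-k}$ points. Each of these points has $\lesssim\delta^{-n}$ cube centers within distance $r/\delta$, and each cube has $O(1)$ boxes with the given label. The total number of objects is
$$
\lesssim\delta^{-2n}\,\delta^{-n}\,(\delta^2/r)^{n-k}=\varepsilon^{-(n-5k/8)},
$$
which proves Eq. (EC.14).

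*Step 4. Counting.* There are $\lesssim\varepsilon^{-7n/8}$ cubes, and a cube of thickness $k$ has $\lesssim\varepsilon^{-k/8}$ boxes. By Eq. (EC.14), the number of boxes in such cubes has exponent at most
$$
\min\Bigl\{\frac{7n}8+\frac k8,\ n-\frac k2\Bigr\}
\le\frac45\Bigl(\frac{7n}8+\frac k8\Bigr)+\frac15\Bigl(n-\frac k2\Bigr)=\frac{9n}{10}.
$$
Thus there are $\lesssim\varepsilon^{-9n/10}$ boxes in total. A box of thickness $k$ contributes $\lesssim\varepsilon^{-k/8}$ selected pairs. Using Eq. (EC.14) again, the number of these pairs has exponent at most
$$
\min\Bigl\{\frac{9n}{10}+\frac k8,\ n-\frac k2\Bigr\}
\le\frac45\Bigl(\frac{9n}{10}+\frac k8\Bigr)+\frac15\Bigl(n-\frac k2\Bigr)=\frac{23n}{25}.
$$
Summing over $k=0,\ldots,n$ gives a local cover of size $\lesssim\varepsilon^{-23n/25}$. ∎
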